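# Bounds for the Query Complexity of Sparse Well-Supported Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small a well-supported approximate correlated equilibrium can be made by an algorithm that has to find it using payoff queries. For constant approximation error, every $n$-player binary-action game has one that is supported on $O(\log^2 n)$ profiles, and polynomially many queries suffice to find one supported on $2n+1$ profiles.

Our main result is that the small ones cannot be found efficiently. An algorithm making polynomially many queries needs support $n^{\Omega(1/\log\log n)}$, and polylogarithmic support requires $2^{n^{\Omega(1/\log\log n)}}$ queries. These bounds hold for every fixed error below the trivial value 1, even when the algorithm may use product distributions in place of pure profiles. Ordinary approximate correlated equilibria have no such gap, since regret minimization efficiently finds one of logarithmic support.

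## 1 Preliminaries

This paper concerns the *well-supported* correlated equilibria introduced by Goldberg and Roth [7]. A mediator draws a profile at random and tells each player his own action, and every recommendation, however rare, must be nearly optimal for the player who receives it. We ask how many profiles the mediator needs if she must first discover them by querying the game.

For the usual notion of approximate correlated equilibrium, an equilibrium of a binary-action game can be replaced by a random sample of logarithmic size, so small equilibria are as easy to find as large ones. Sampling does not preserve the well-supported condition. Small well-supported equilibria nevertheless exist, by an argument that starts from a Nash equilibrium. We show that this use of a fixed point cannot be avoided: any method for finding them also finds Brouwer fixed points.

**Notation.** There are $n$ players, each with actions $+1$ and $-1$. Player $i$ has payoff function $u^i:\{\pm1\}^n\to[0,1]$. A *payoff query* names a pure profile and returns all $n$ payoffs there. We write
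$$\Delta_i(a)=u^i(+1,a^{-i})-u^i(-1,a^{-i}),$$
which lies in $[-1,1]$ and does not depend on $a^i$. For a product distribution $p$, let $p_i(\sigma)$ be the probability that $i$ plays $\sigma$, and let $\Delta_i(p)=\mathbb E_{a\sim p}[\Delta_i(a)]$. We put $[H]=\{1,\dots,H\}$.

We make repeated use of Hoeffding's lemma [10]: if $X$ takes values in an interval of length 2, then for all real $s$,
$$\mathbb E[e^{sX}]\le \exp\big(s\,\mathbb E[X]+s^2/2\big).\tag{1}$$

### 1.1 Sparse well-supported correlated equilibria

A distribution $\psi$ over pure profiles is an *$\epsilon$-well-supported correlated equilibrium* ($\epsilon$-WSCE) if no player, having seen his own action, expects to gain more than $\epsilon$ by switching. That is, for every player $i$ and action $\sigma$,
$$\mathbb E_{a\sim\psi}\big[\mathbf 1[a^i=\sigma]\,(\sigma\Delta_i(a)+\epsilon)\big]\ge0.\tag{2}$$
An ordinary $\epsilon$-approximate correlated equilibrium ($\epsilon$-CE) bounds this gain only on average over the player's recommendations. A product distribution satisfying (2) is an $\epsilon$-well-supported Nash equilibrium.

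**Definition 1** *A distribution is* $k$-sparse *if it is a mixture, with arbitrary weights, of at most $k$ product distributions. An algorithm outputs such a distribution by listing the components and their weights.*

A distribution supported on $k$ profiles is $k$-sparse. Our upper bounds are on support size, while our lower bound applies to the more permissive notion of sparsity.

**Example 1** *Arrange $n\ge4$ players in a directed cycle. Each is paid 1 if his action matches his predecessor's, and 0 otherwise. Let $a_{(i)}$ be the profile in which exactly players $i$ and $i+1$ (modulo $n$) play $+1$.*

The uniform distribution on $a_{(1)},\dots,a_{(n)}$ is an exact correlated equilibrium. Now take any distribution supported on a proper subset of these profiles. For some $i$ its support contains $a_{(i)}$ but not $a_{(i-1)}$. When player $i$ is told $+1$ he gains 1 by switching, so the distribution is not an $\epsilon$-WSCE for any $\epsilon<1$. A small WSCE may therefore have to be sought outside the support of a large one.

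### 1.2 Related work

Goldberg and Roth [7] show that, for constant $\epsilon<\frac12$, finding an $\epsilon$-CE takes $\Theta(\log n)$ queries, whereas an $\epsilon$-WSCE needs $\Omega(n)$. Their Corollary 3 deduces a linear lower bound for $\epsilon$-CE of very small support, and that connection between support and queries prompted our question. Hart and Nisan [8] prove exponential lower bounds for exact correlated equilibria and for deterministic algorithms. Babichenko [4] proves an exponential lower bound for well-supported Nash equilibria, the case $k=1$, when $\epsilon$ is a small constant.

Babichenko, Barman and Peretz [5] prove that approximate correlated equilibria of polylogarithmic support exist in games with many actions. Their proof samples from a Nash equilibrium, and Theorem 1 below is an adaptation of it. Soleymani et al. [13] show that the bound of [5] is tight for two players.

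Hardness of *computing* sparse equilibria has been established for Markov games [6], extensive-form games [3], and normal-form games with few players [2, 15]. For example, [15] proves PPAD-completeness of coarse correlated equilibrium with constant sparsity and inverse-polynomial error. Closest to our work is that of Anagnostides et al. [1], who show that it is hard to find a small *fixed set* $S\subseteq\operatorname{conv}f(S)$ of a Lipschitz map $f$. They deduce query and PPAD lower bounds for concave games, at an error that is inverse-polynomial in the permitted support size.

These results concern ordinary correlated or coarse correlated equilibria. In binary-action games regret minimization finds an $\epsilon$-CE of support $O(\log n/\epsilon^2)$ (see [8]), so at constant $\epsilon$ no hardness result for those concepts can go beyond logarithmic sparsity. Our intermediate problem resembles that of [1], with the convex hull replaced by the smallest enclosing subcube. Like [1], we use $O(\log k)$ layers and a potential function. Their argument relies on every coordinate being averaged with the same weights, which a subcube does not provide, so we need a different construction.

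### 1.3 Our results and techniques

Section 2 gives two upper bounds that set the scale of the problem. Support $O(\log^2n/\epsilon^4)$ is always possible, and support $2n+1$ is achievable with polynomially many queries. Thus the sparse problem always has a solution, and it becomes easy when the sparsity requirement is relaxed.

Section 3 contains the main result, Theorem 4. If an algorithm finds a $k$-sparse $\epsilon$-WSCE using $Q\ge n$ queries, then
$$\log\frac{2k}{1-\epsilon}\cdot\log\log Q=\Omega(\log n).$$
The reduction is explicit, and also gives a computational lower bound for games described by circuits.

The proof places players at the leaves of a tree, and a copy of a hard fixed-point problem at each internal node. Every non-root node has a score that depends on the profile being played. The best response at a leaf is the sign of the total score along its path. In a $k$-sparse WSCE, any action that is ever played must be a best response with probability $\Omega(1/k)$, once the components are weighted equally.

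We take an action $\sigma$ and walk down the tree through nodes at which it is played. At each node we either find an approximate fixed point, or move to a child whose expected score is biased against $\sigma$. Exponential reweighting, as in the proof of the Chernoff bound, makes these biases accumulate however the scores are correlated. After $O(\log k)$ steps, $\sigma$ would be a best response too rarely, so the walk must have found a fixed point.

## 2 Upper bounds for the support of $\epsilon$-WSCE

Throughout this section $0<\epsilon<1$.

### 2.1 Polylogarithmic support, with no limit on queries

Sampling does preserve the well-supported condition when no recommendation is rare.

**Proposition 1** *Let $\psi$ be an $\frac\epsilon2$-WSCE in which each action of each player has probability either 0 or at least $\rho$. With probability at least $\frac9{10}$, the empirical distribution of $\lceil16\ln(20n)/(\rho\epsilon^2)\rceil$ independent samples from $\psi$ is an $\epsilon$-WSCE.*

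**Theorem 1** *Every $n$-player binary-action game has an $\epsilon$-WSCE that is uniform on a multiset of $O(\log^2n/\epsilon^4)$ profiles.*

Both proofs use standard arguments, and are given in Appendix A.

### 2.2 Linear support, with polynomially many queries

Algorithm LINEAR WSCE (Figure 1) runs projected gradient ascent for all players at once, and is analyzed with the usual telescoping sum [14]. It discards an initial part of the trajectory, chosen so that every action in use at the cut is used again much later.

> **LINEAR WSCE**
>
> Parameters: $r=\lceil8/\epsilon\rceil$; $\eta=1/(nr)$; $\theta=\eta/r$; $L$ is the least integer with $(1+\theta)^L\ge2/\theta^2$; $T=(2n+1)L$. Let $p^0$ be any pure profile.
>
> 1. For $s=1,\dots,T$:
>    - for each $i$, estimate $\Delta_i(p^{s-1})$ to within $1/r$ by a multiple $D_i^s\in[-1,1]$ of $1/r$;
>    - for each $i,\sigma$, let $p_i^s(\sigma)$ be the point of $[0,1]$ nearest to $p_i^{s-1}(\sigma)+\eta\sigma D_i^s$.
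> 2. Choose $s_0\in\{0,L,\dots,2nL\}$ such that no pair $(i,\sigma)$ has positive probability for the last time at a step in $[s_0,s_0+L)$.
> 3. Let $\psi$ be the mixture of $p^{s_0+1},\dots,p^T$ with weights proportional to $w_s=(1+\theta)^{\min\{s-s_0,L\}}$.
> 4. Sample from $\psi$ as in Proposition 1, with $\rho=\theta^3/(4T)$. Query each sampled profile and its $n$ neighbours.
>
> Output: a vertex of the polytope of distributions on the sampled profiles that satisfy (2).

Figure 1: Finding an $\epsilon$-WSCE of linear support

**Theorem 2** *With probability at least $\frac45$, Algorithm* LINEAR WSCE *finds an $\epsilon$-WSCE supported on at most $2n+1$ profiles. It makes $\mathrm{poly}(n,1/\epsilon)$ payoff queries.*

**Proof.** In each iteration of step 1, draw $O(r^2\log(nT))$ profiles from $p^{s-1}$, query them and their neighbours, and round the empirical means. With probability at least $\frac9{10}$ all the estimates are accurate, and we assume that they are.

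Consecutive distributions are within total variation distance $n\eta=1/r$, so
$$|D_i^s-\Delta_i(p^s)|\le3/r.\tag{3}$$
Every $p_i^s(\sigma)$ is a multiple of $\theta$. Step 2 is possible because there are $2n$ pairs $(i,\sigma)$ and $2n+1$ disjoint intervals.

Fix $(i,\sigma)$, and write $z_s=p_i^s(\sigma)$ and $W=\sum_{s>s_0}w_sz_s$. We have
$$\eta\sigma D_i^s\,z_s\ \ge\ (z_s-z_{s-1})z_s\ \ge\ \tfrac12(z_s^2-z_{s-1}^2).\tag{4}$$
The first inequality is an equality unless the update was truncated at 1, and in that case $\eta\sigma D_i^s\ge z_s-z_{s-1}$. Summing by parts, and using $w_{s_0+1}\le2$, $w_{s+1}-w_s\le\theta w_s$ and $z_s^2\le z_s$, we get
$$\sum_{s>s_0}w_s(z_s^2-z_{s-1}^2)\ \ge\ -2z_{s_0}^2-\theta W.$$

If $z_{s_0}>0$, then by step 2 we have $z_s\ge\theta$ for some $s\ge s_0+L$, so $W\ge2/\theta$. Hence $2z_{s_0}^2\le\theta W$ in all cases. Combining this with (3) and (4),
$$\sum_{s>s_0}w_sz_s\,\sigma\Delta_i(p^s)\ \ge\ -\frac\theta\eta W-\frac3rW\ =\ -\frac4rW\ \ge\ -\frac\epsilon2W.$$
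Thus $\psi$ is an $\frac\epsilon2$-WSCE.

The weights $w_s$ lie in $[1,4/\theta^2]$, so every action that $\psi$ uses has probability at least $\theta^3/(4T)$. By Proposition 1, the final polytope is non-empty with probability at least $\frac9{10}$. Apart from non-negativity it is defined by $2n+1$ constraints, so each vertex has at most $2n+1$ non-zero coordinates. $\square$

## 3 Lower bound for sparse $\epsilon$-WSCE

We reduce from the search for an approximate fixed point. For $x\in\mathbb R^d$ let $\|x\|=(\frac1d\sum_jx_j^2)^{1/2}$, and note that $\|x\|\le\|x\|_\infty$. Lipschitz constants refer to $\|\cdot\|$. A point $x$ is an *$\alpha$-fixed point* of $F$ if $\|F(x)-x\|\le\alpha$. We use the following result, which builds on [9, 4].

**Theorem 3 (Rubinstein [12])** *There are constants $\lambda\ge1$ and $\alpha,\gamma\in(0,1)$ with the following property. For all sufficiently large $d$, any randomized algorithm that finds an $\alpha$-fixed point of every $\lambda$-Lipschitz $F:[0,1]^d\to[0,1]^d$, with probability at least $\frac23$, evaluates $F$ at least $2^{\gamma d}$ times in the worst case. When $F$ is given by a circuit that can be evaluated in polynomial time, the problem is PPAD-hard.*

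Fix the constants
$$H=\lceil22(2\lambda+1)/\alpha\rceil,\qquad\delta=1/H.$$

### 3.1 The games

**A tree of fixed-point problems.** Let $F:[0,1]^d\to[0,1]^d$ be $\lambda$-Lipschitz and let $t\ge1$. Take the alphabet
$$\Lambda=\{o\}\cup\big([d]\times[H]\times\{+,-\}\big),$$
of size $B=2dH+1$. The *nodes* are the words over $\Lambda$ of length at most $t$. The root is the empty word, the children of a node are its one-letter extensions, and the $N=B^t$ words of length $t$ are the *leaves*. There are fewer than $N$ internal nodes.

An *assignment* $b$ gives a sign $b_w\in\{\pm1\}$ to each leaf $w$. We extend it to internal nodes by the rule
$$b_v=b_{vo}.$$
At each internal node $v$, the signs of the children encode two points of $[0,1]^d$:
$$x_j(v,b)=\delta\cdot\big|\{h\in[H]:b_{v(j,h,+)}=+1\}\big|,$$
$$x'_j(v,b)=\delta\cdot\big|\{h\in[H]:b_{v(j,h,-)}=-1\}\big|.$$
The children of $v$ receive the following *scores*, all in $[-1,1]$:

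- $g_{v(j,h,+)}(b)=F_j(x(v,b))-h\delta$;
- $g_{v(j,h,-)}(b)=h\delta-F_j(x(v,b))$;
- $g_{vo}(b)=x_j(v,b)-x'_j(v,b)$, where $j$ is the first index that maximizes the absolute value of this difference.

Let $S_v(b)$ be the sum of the scores of the non-root nodes on the path from the root to $v$, including $v$. In particular the root has sum 0. For a leaf $w$, put $f_w(b)=+1$ if $S_w(b)\ge0$, and $f_w(b)=-1$ otherwise.

One may read $b_u$ as a claim about the sign of the expected score of $u$. If the claims of just one sign are approximately true, then $x$ and $x'$ approximately bound the expectation of $F(x)$ from opposite sides. The child $vo$ detects any gap between the two bounds.

**The payoff functions.** The game $G(F,t)$ has two players for each leaf $w$: a *responder*, whose action is $a_w$, and a *copier*, whose action is $b_w$.

- The responder is paid 1 if $a_w=f_w(b)$, and 0 otherwise.
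- The copier is paid 1 if $b_w=a_w$, and 0 otherwise.

This is the imitation game of the map $f$, in the sense of [11, 4]. A payoff query can be answered by evaluating $F$ once at each internal node, and so with fewer than $N$ evaluations.

### 3.2 From sparse equilibria to fixed points

**Definition 2** *A distribution $\mu$ over assignments* uses *the sign $\sigma$ at node $v$ if $\Pr_{b\sim\mu}[b_v=\sigma]>0$.*

The next proposition is the only place where the equilibrium condition is needed.

**Proposition 2** *Let $\epsilon<1$, and let $\psi$ be an $\epsilon$-WSCE of $G(F,t)$ that is a mixture, with positive weights, of product distributions $p^1,\dots,p^k$. Let $\mu$ be the distribution of the copiers' actions $b$ under the uniform mixture of $p^1,\dots,p^k$. If $\mu$ uses $\sigma$ at a leaf $w$, then*
$$\Pr_{b\sim\mu}[f_w(b)=\sigma]\ge\frac{1-\epsilon}{2k}.$$

**Proof.** Against any actions of the others, a player's two payoffs sum to 1. So under $\psi$, his expected payoff conditional on any recommendation is at least $(1-\epsilon)/2$, which is positive.

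Since the weights are positive, $\psi$ sometimes recommends $\sigma$ to the copier at $w$. He is then paid only if $a_w=\sigma$, so $\psi$ sometimes recommends $\sigma$ to the responder at $w$. Therefore
$$\Pr_\psi[f_w(b)=\sigma\mid a_w=\sigma]\ge\frac{1-\epsilon}2.$$
Under each $p^s$, the assignment $b$ is independent of $a_w$. The left-hand side is thus a weighted average of the numbers $\Pr_{p^s}[f_w(b)=\sigma]$. One of them is at least $(1-\epsilon)/2$, and the corresponding component has weight $1/k$ in $\mu$. $\square$

We now analyze a single node.

**Proposition 3** *Let $\omega$ be a distribution over assignments that uses $\sigma$ at an internal node $v$. At least one of the following holds.*

1. *There is a child $u$ of $v$ at which $\omega$ uses $\sigma$, and for which $\sigma\,\mathbb E_\omega[g_u]\le-\delta$.*
2. *With probability at least $\frac12$ over $b\sim\omega$, the point $x(v,b)$ is an $\alpha$-fixed point of $F$.*

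**Proof.** Suppose that the first alternative fails. Then for every child $u$ of $v$ and every $b$ in the support of $\omega$,
$$\sigma\,\mathbb E_\omega[g_u]\le-\delta\quad\Longrightarrow\quad b_u=-\sigma.\tag{5}$$
Write $x=x(v,b)$ and $x'=x'(v,b)$, and let $y=\mathbb E_\omega[F(x)]\in[0,1]^d$. The child $v(j,h,+)$ has expected score $y_j-h\delta$, and the child $v(j,h,-)$ has expected score $h\delta-y_j$. Fix $b$ in the support of $\omega$ and $j\in[d]$, and apply (5).

*Case 1: $\sigma=+1$.* We have $b_{v(j,h,+)}=-1$ whenever $h\delta\ge y_j+\delta$, so $x_j\le y_j+\delta$. We have $b_{v(j,h,-)}=-1$ whenever $h\delta\le y_j-\delta$, so $x'_j\ge y_j-2\delta$.

*Case 2: $\sigma=-1$.* We have $b_{v(j,h,+)}=+1$ whenever $h\delta\le y_j-\delta$, so $x_j\ge y_j-2\delta$. We have $b_{v(j,h,-)}=+1$ whenever $h\delta\ge y_j+\delta$, so $x'_j\le y_j+\delta$.

In both cases,
$$\sigma(x_j-y_j)\le2\delta\qquad\text{and}\qquad\sigma(y_j-x'_j)\le2\delta.\tag{6}$$
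Adding these gives $\sigma(x_j-x'_j)\le4\delta$ for every $j$, and hence $\sigma g_{vo}(b)\le4\delta$. Since $|z|=2\max\{z,0\}-z$ for real $z$,
$$\|x-x'\|_\infty=|g_{vo}(b)|\le8\delta-\sigma g_{vo}(b).$$

Because $b_{vo}=b_v$, the distribution $\omega$ uses $\sigma$ at $vo$. As the first alternative fails, $\sigma\,\mathbb E_\omega[g_{vo}]>-\delta$. It follows that $\mathbb E_\omega\|x-x'\|_\infty\le9\delta$.

The second inequality of (6) gives $\sigma(y_j-x_j)\le2\delta+\|x-x'\|_\infty$. Together with the first, this shows that $\|x-y\|_\infty\le2\delta+\|x-x'\|_\infty$. Consequently
$$\mathbb E_\omega\|x-y\|\le11\delta.$$
By the Lipschitz condition, $\mathbb E_\omega\|F(x)-F(y)\|\le11\lambda\delta$. By the definition of $y$ and convexity of the norm, also $\|F(y)-y\|\le11\lambda\delta$. The triangle inequality now gives
$$\mathbb E_\omega\|F(x)-x\|\le11(2\lambda+1)\delta\le\alpha/2.$$
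The second alternative follows from Markov's inequality. $\square$

Proposition 3 holds for every distribution $\omega$, and the signs that $\omega$ uses depend only on its support. We are therefore free to reweight the distribution as we descend the tree.

**Proposition 4** *Let $\mu$ be a distribution over assignments such that, whenever $\mu$ uses a sign $\sigma$ at a leaf $w$,*
$$\Pr_{b\sim\mu}[f_w(b)=\sigma]>e^{-\delta^2t/2}.\tag{7}$$
*Then with probability at least $1/(2N)$ over $b\sim\mu$, one of the points $x(v,b)$ is an $\alpha$-fixed point of $F$.*

**Proof.** Let $\sigma$ be a sign that $\mu$ uses at the root. For each node $v$ define
$$Z_v=\mathbb E_{b\sim\mu}\big[e^{\delta\sigma S_v(b)}\big],\qquad\omega_v(b)=\frac{\mu(b)\,e^{\delta\sigma S_v(b)}}{Z_v}.$$
At the root $Z_v=1$. Each $\omega_v$ is a distribution with the same support as $\mu$.

Starting at the root, we walk through nodes at which $\mu$ uses $\sigma$. At an internal node $v$, apply Proposition 3 to $\omega_v$. If the second alternative holds, stop. Otherwise move to the child $u$ supplied by the first alternative. Since $S_u=S_v+g_u$, inequality (1) gives
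$$\frac{Z_u}{Z_v}=\mathbb E_{\omega_v}\big[e^{\delta\sigma g_u}\big]\le e^{-\delta^2+\delta^2/2}=e^{-\delta^2/2}.$$

Suppose that the walk reaches a leaf $w$. Then $\mu$ uses $\sigma$ at $w$, and yet
$$\Pr_\mu[f_w(b)=\sigma]\le\Pr_\mu[\sigma S_w(b)\ge0]\le Z_w\le e^{-\delta^2t/2},$$
contradicting (7).

So the walk stops at an internal node $v$, where $x(v,b)$ is an $\alpha$-fixed point with $\omega_v$-probability at least $\frac12$. Since $|S_v|\le t$ and $e^{2\delta}\le3\le B$, we have $\omega_v(b)\le e^{2\delta t}\mu(b)\le N\mu(b)$ for every $b$. The same event therefore has $\mu$-probability at least $1/(2N)$. $\square$

### 3.3 The tradeoff between sparsity and queries

**Theorem 4** *There are absolute constants $c>0$ and $n_0$ such that the following holds for all $Q\ge n\ge n_0$, $k\ge1$ and $0\le\epsilon<1$. Let $\mathcal A$ be a randomized algorithm that makes at most $Q$ payoff queries. Suppose that on every $n$-player binary-action game with payoffs in $\{0,1\}$, it outputs a $k$-sparse $\epsilon$-WSCE with probability at least $\frac23$. Then*
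$$k\ \ge\ \frac{1-\epsilon}2\cdot n^{c/\ln\ln Q}.$$

**Proof.** Put
$$d=\Big\lceil\frac{3\log_2Q}\gamma\Big\rceil,\qquad B=2dH+1,\qquad t=\Big\lfloor\frac{\ln(n/2)}{\ln B}\Big\rfloor,\qquad\kappa=\ln\frac{2k}{1-\epsilon}.$$
We claim that $\kappa\ge\delta^2t/2$. Suppose not. Then $t\ge1$ and $(1-\epsilon)/(2k)>e^{-\delta^2t/2}$. Given a $\lambda$-Lipschitz function $F:[0,1]^d\to[0,1]^d$, we search for a fixed point as follows.

The game $G(F,t)$ has $2N\le n$ players. Pad it to $n$ players by adding players who are always paid 0 and who affect nobody; these can be dropped from any output. Run $\mathcal A$ on this game, and form $\mu$ from the components of positive weight in its output, as in Proposition 2. Draw $4N$ independent assignments from $\mu$. For each of them evaluate $F$ at all the points $x(v,b)$, and report any $\alpha$-fixed point found.

If $\mathcal A$ succeeds, then $\mu$ satisfies (7) by Proposition 2. By Proposition 4 the samples then yield an $\alpha$-fixed point with probability at least $1-e^{-2}$. One run of the procedure thus succeeds with probability at least $\frac23(1-e^{-2})>\frac12$, and at least one of two independent runs succeeds with probability more than $\frac34$. Together they evaluate $F$ at most
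$$2N(Q+4N)\le3Q^2<Q^3\le2^{\gamma d}$$
times. For large $n_0$ this contradicts Theorem 3, which proves the claim.

We also have $\kappa\ge\ln2\ge\delta^2/2$. Averaging the two lower bounds,
$$\kappa\ \ge\ \frac{\delta^2(t+1)}4\ \ge\ \frac{\delta^2\ln(n/2)}{4\ln B}.$$
Since $\delta$ is an absolute constant and $\ln B=O(\ln\ln Q)$, the theorem follows. $\square$

Substituting particular values of $Q$ and $k$ gives the bounds stated in the abstract.

**Corollary 1** *Fix $\epsilon<1$, and consider randomized algorithms that find $k$-sparse $\epsilon$-WSCE of $n$-player binary-action games.*

1. *With polynomially or quasi-polynomially many queries, $k$ must be $n^{\Omega(1/\log\log n)}$.*
2. *If $k$ is polylogarithmic in $n$, then $2^{n^{\Omega(1/\log\log n)}}$ queries are required. This applies in particular to the equilibria guaranteed by Theorem 1.*
3. *If $k$ is constant, then $2^{n^{\Omega(1)}}$ queries are required.*

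The difficulty persists when the algorithm is given a description of the game.

**Corollary 2** *Fix $0<\epsilon<1$ and $C\ge3$. Suppose that a polynomial-time algorithm, given a Boolean circuit for the payoffs of an $n$-player binary-action game, lists an $\epsilon$-WSCE of support $O(\log^Cn)$. Then every problem in PPAD can be solved in time $s^{O(\log\log s)}$ on inputs of length $s$.*

**Proof.** By Theorem 3 it suffices to find an $\alpha$-fixed point of a function $F$ whose description has length $s\ge d$. The game $G(F,t)$ has $n=2B^t$ players, so $\log n=O(t\log s)$. The permitted support is therefore $k=O((t\log s)^C)$, and a suitable $t=O(\log\log s)$ ensures that $(1-\epsilon)/(2k)>e^{-\delta^2t/2}$.

A circuit for $G(F,t)$ can be built, and the algorithm run on it, in time $\mathrm{poly}(n,s)=s^{O(\log\log s)}$. By Propositions 2 and 4, some listed profile has an $\alpha$-fixed point among its points $x(v,b)$. We find it by testing them all. $\square$

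## 4 Further work

The smallest support attainable with polynomially many queries lies between $n^{\Omega(1/\log\log n)}$ and $2n+1$, and we have not closed this gap. The factor $\log\log n$ arises because each node of our tree carries its own fixed-point problem, and so needs $\Theta(\log Q)$ children. A way of sharing these problems among nodes might give a polynomial lower bound. In the other direction, we know of no polynomial-query algorithm that achieves support $n^{0.99}$.

The payoffs in our games depend on many players. It would be interesting to know whether small well-supported correlated equilibria remain computationally hard to find in polymatrix games, or in graphical games of bounded degree.

## A Existence of small $\epsilon$-WSCE by sampling

**Proof of Proposition 1.** An action of probability 0 is never sampled, so (2) holds for it trivially. Fix a pair $(i,\sigma)$ of probability at least $\rho$. For $a\sim\psi$ let
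$$X=\mathbf 1[a^i=\sigma]\,(\sigma\Delta_i(a)+\epsilon).$$
Conditional on $a^i=\sigma$, this variable has mean at least $\epsilon/2$ and takes values in an interval of length 2. By (1),
$$\mathbb E\big[e^{-\epsilon X/2}\mid a^i=\sigma\big]\le e^{-\epsilon^2/8}\le1-\epsilon^2/16.$$
Hence $\mathbb E[e^{-\epsilon X/2}]\le1-\rho\epsilon^2/16$. By Markov's inequality, the sum of $K$ independent copies of $X$ is negative with probability at most $\exp(-K\rho\epsilon^2/16)$. For the stated sample size this is at most $1/(20n)$. A union bound over the $2n$ pairs completes the proof. $\square$

**Proof of Theorem 1.** We follow the two-stage sampling of [5]. Let $p$ be a Nash equilibrium and let $r=\lceil8\ln(4n)/\epsilon^2\rceil$. For each player $i$ and each $h\in\mathbb Z_r$, independently draw an action $X_{i,h}$ from $p_i$. Let $q_i$ be the empirical distribution of player $i$'s draws, and let $q$ be the product of the $q_i$.

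Then $\Delta_i(q)$ is the average, over $(h_1,\dots,h_n)\in\mathbb Z_r^n$, of
$$\frac1r\sum_{\ell\in\mathbb Z_r}\Delta_i(X_{1,h_1+\ell},\dots,X_{n,h_n+\ell}).$$
Each such expression is the mean of $\Delta_i$ over $r$ independent draws from $p$. Convexity of the exponential and (1) therefore give
$$\mathbb E\big[e^{s(\Delta_i(q)-\Delta_i(p))}\big]\le e^{s^2/(2r)}$$
for all real $s$, as in the treatment of $U$-statistics in [10]. Taking $s=\pm r\epsilon/2$,
$$\Pr\big[|\Delta_i(q)-\Delta_i(p)|>\epsilon/2\big]\le2e^{-r\epsilon^2/8}\le\frac1{2n}.$$

So some outcome $q$ has $|\Delta_i(q)-\Delta_i(p)|\le\epsilon/2$ for all $i$. If $q_i(\sigma)>0$ then $p_i(\sigma)>0$, so $\sigma\Delta_i(p)\ge0$ and $\sigma\Delta_i(q)\ge-\epsilon/2$. Thus $q$ is an $\frac\epsilon2$-WSCE in which every action has probability 0 or at least $1/r$. Proposition 1 with $\rho=1/r$ gives the result. $\square$
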